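# Preconditioning physics-informed models without knowing the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed models train quickly when their tangent kernel is a Green's function for the Hermitian square of the differential operator. A Green's function belongs to a domain, while an architecture usually does not. We ask whether one kernel can precondition two domains, and prove that it cannot. For the Poisson equation in dimension $d\ge2$ with data of frequency at most $K$, the numbers of gradient steps needed on two distinct overlapping domains have product at least $cK^3$. This holds for every linearized model, preconditioner and choice of loss weights. Translation-invariant kernels therefore need order $K^{3/2}$ steps. This is attained by scaling Fourier features like $|k|^{-5/4}$, whereas the inverse symbol $|k|^{-2}$ needs $K^3$ steps. With hard boundary conditions, the optimum for such kernels is $K^2$ for a fixed distance function and $K^{6/5}$ over all multipliers. All these exponents are sharp.

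## 1 Introduction

Physics-informed machine learning solves a partial differential equation (PDE) by minimizing its residual, together with a boundary penalty, over a parametric family of functions (Lagaris et al., 1998; Raissi et al., 2019). Much of its appeal is that the same model can be used on any domain, since the geometry enters only through the loss. Its best-known weakness is that gradient descent on this loss is slow.

De Ryck et al. (2024) traced this weakness to the conditioning of $\mathcal D^*\mathcal D\circ TT^*$, where $\mathcal D$ is the differential operator and $TT^*$ is the integral operator of the tangent kernel. They proposed designing the model so that its kernel approximates a Green's function of $\mathcal D^*\mathcal D$. For the one-dimensional Poisson equation with Fourier features up to frequency $K$, they proved that multiplying the $k$-th feature by $k^{-2}$ lowers the condition number from at least $K^4$ to a constant. They also gave examples where hard boundary conditions improve conditioning.

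A Green's function, however, depends on the domain. *Can one tangent kernel precondition two different domains? If not, how well can a model do without knowing where the boundary is?* We answer both questions for the linearized training dynamics. Our contributions are the following.

- We prove that the training times of any one model on two distinct overlapping domains satisfy $N_1N_2\ge cK^3$, and that this trade-off is sharp. A lower bound of order $K^{3/2}$ follows for symmetric models, including randomly initialized networks of any width and depth.
- We find an optimal rescaling of Fourier features and the optimal boundary weight. The inverse symbol needs the square of the optimal number of steps.
- We determine the optimal exponent for translation-invariant kernels for every uniquely solvable regular elliptic boundary value problem.
- We optimize hard boundary conditions over all stationary kernels and all multipliers. A fixed distance function is worse than the best soft penalty, while a multiplier with a boundary layer of width $K^{-2/5}$ is better, and optimal.

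## 2 Analyzing the training of one model on two domains.

**Setting.** Throughout, $d\ge2$, and a *domain* $\Omega\subset\mathbb R^d$ is a bounded connected open set with $C^\infty$ boundary $\Gamma$. We consider $-\Delta u=f$ in $\Omega$ with $u=g$ on $\Gamma$. Unmarked norms of functions are $L^2$ norms.

A *model* is a continuous linear map $T$ from a real Hilbert space of parameters to $H^2_{\rm loc}(\mathbb R^d)$. For a neural network, $T\theta=\sum_k\theta_k\,\partial_{\theta_k}u(\cdot\,;\theta_{\rm init})$ is the linearization at initialization, and $(f,g)$ stands for the initial residual. Preconditioning the parameters or the gradients replaces $T$ by $T\mathbb P$, which is again a model. The loss with boundary weight $\lambda>0$ is
$$L(\theta)=\tfrac12\|J\theta-r\|^2,\qquad J\theta=\big(-\Delta T\theta|_\Omega,\ \sqrt\lambda\,T\theta|_\Gamma\big),\qquad r=(f,\sqrt\lambda\,g),\tag{2.1}$$
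in the norm of $L^2(\Omega)\times L^2(\Gamma)$. Its Hessian $\mathbb A=J^*J$ is the matrix studied by De Ryck et al. (2024). We write $\Lambda=\|\mathbb A\|$.

**Training time and conditioning.** Gradient descent from $\theta_0=0$ with learning rate $1/\Lambda$ gives
$$r-J\theta_n=(I-JJ^*/\Lambda)^n\,r.$$
Smaller learning rates are slower. Features that are not adapted to $\Omega$ are often nearly dependent there, so $\kappa(\mathbb A)$ can be huge for reasons that do not affect training. We therefore count steps directly.

Let $X_K$ be the space of *data of frequency at most $K$*. Its first component is spanned by the Dirichlet eigenfunctions of $\Omega$ and its second by the Laplace–Beltrami eigenfunctions of $\Gamma$, both with eigenvalues at most $K^2$. Fix $\varepsilon\in(0,1)$ and define the *training time*
$$N=\min\big\{n:\ \|J\theta_n-r\|\le\varepsilon\|r\|\ \text{ for all } r\in X_K\big\}\in[1,\infty].$$
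It depends on the model only through the tangent kernel $TT^*$.

Constants $c,C>0$, and those implied by $\asymp$, may depend on the domains, the equation, $\varepsilon$ and fixed exponents. They never depend on $K$, the model or the loss weights. Statements are for sufficiently large $K$ unless specified otherwise.

Put $\tau=(1-\varepsilon)/2$ and call $z$ *resolved* if $\operatorname{dist}(z,X_K)\le\tau\|z\|$. We estimate $N$ with the following lemma, proved in the supplementary material (**SM** A.2).

**Lemma 2.1.**

1. *Every resolved $z$ satisfies $\|J^*z\|^2\ge\tau^2\Lambda\|z\|^2/N$.*
2. *Suppose every $r\in X_K$ admits $\theta$ with $\|J\theta-r\|\le\varepsilon\|r\|/2$ and $\Lambda\|\theta\|^2\le\kappa\|r\|^2$. Then $N\le\lceil2\kappa/\varepsilon^2\rceil$.*

If a finite model can fit $X_K$ to accuracy $\varepsilon/2$, statement 2 applies with $\kappa$ equal to the ratio of the extreme nonzero eigenvalues of $\mathbb A$. Our lower bounds on $N$ are then also lower bounds on that condition number.

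**Two domains.** Our main result, proved in **SM** A.3, makes no assumption on the model. Subscripts indicate the domain, and each domain has its own boundary weight and learning rate.

**Theorem 2.2.** *Suppose $\Omega_2$ contains a ball of radius $\delta$ centred at a point of $\Gamma_1$. For every model, all $\lambda_1,\lambda_2>0$ and all $K\ge1$,*
$$N_1N_2\ \ge\ c\,(\delta K)^3,\tag{2.2}$$
*where $c$ depends on the shapes of the domains but not on their positions. Conversely, for any two domains, any $0<a<3$ and each $K$, some model and weights give $N_1\le CK^a$ and $N_2\le CK^{3-a}$.*

By connectedness, any two distinct overlapping domains satisfy the hypothesis for some $\delta>0$, possibly after exchanging them. Thus a model with $N_1=O(1)$ needs $cK^3$ steps on $\Omega_2$. To be fast on both domains, it needs $\delta=O(1/K)$.

The mechanism is as follows. On $\Omega_1$, the surface $\Gamma_1$ carries the penalty, so smooth and oscillatory functions on it must be about equally easy to learn. On $\Omega_2$, part of the same surface is interior. There a well-conditioned kernel must damp oscillatory traces by a factor $K^{-3}$ relative to smooth ones.

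**Models that do not know the boundary.** A symmetry of the model supplies the second domain (**SM** A.4).

**Corollary 2.3.** *Let the law of a possibly random tangent kernel be invariant under a one-parameter group of rigid motions that does not preserve $\Omega$. For every integer $q\ge2$, with probability at least $1-1/q$,*
$$\min_{\lambda>0}N\ \ge\ c\,(K/q)^{3/2}.$$

For translation-invariant kernels, this covers every domain. Next, consider a fully connected network with smooth activation and i.i.d. centred Gaussian first-layer weights $W$, independent of the other parameters. Rotating the input by $O$ amounts to the isometry $W\mapsto WO$ of parameter space, so the law of its kernel is rotation invariant. The corollary therefore applies at every width and depth, on every domain except balls and shells centred at the origin.

## 3 Optimal preconditioning with soft and hard boundary conditions.

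**Rescaling Fourier features.** Let $\overline\Omega\subset(-\pi,\pi)^d$, and let $(\phi_k)_{k\in\mathbb Z^d}$ be the real orthonormal Fourier basis of the torus $\mathbb T^d$. A diagonal preconditioner gives the model $T\theta=\sum_k\mathbb P_k\theta_k\phi_k$, where $\mathbb P_k=0$ is allowed. Write $\langle k\rangle=(1+|k|^2)^{1/2}$. Fix $\beta>0$, and let $R\in[K^{1+\beta},\infty]$ be a frequency cutoff. The next theorem is proved in **SM** B.1 and B.2.

**Theorem 3.1.**

1. *Every diagonal preconditioner and every $\lambda>0$ satisfy $N\ge c\big(\lambda+K^3/(1+\lambda)\big)$.*
2. *Fix $s\in[0,2]$. Let $\mathbb P_k^{-2}=\langle k\rangle^4+K^{4-2s}\langle k\rangle^{2s}$ for $|k|\le R$, and $\mathbb P_k=0$ otherwise. Then*
$$\min_{\lambda>0}N\asymp K^{\max\{4-2s,\ 2s-1\}}.$$
3. *Let $\lambda=K^{3/2}$ and $\mathbb P_k^{-2}=(1+|k|^2)(\lambda+|k|^2)$ for all $k$. For all integers $j,n\ge1$ and all $r\in X_K$,*
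$$\|J\theta_n-r\|\le C_j\,(K^{3/2}/n)^j\,\|r\|.$$

For $|k|\le K$, the scaling in statement 2 is comparable to a multiple of $\langle k\rangle^{-s}$. Unscaled features ($s=0$) need $K^4$ steps, and the inverse symbol ($s=2$) still needs $K^3$. The choice $s=5/4$ needs only $K^{3/2}$. By statement 1, this is optimal among all diagonal preconditioners, and optimality forces $\lambda\asymp K^{3/2}$.

Statement 3 shows that the exponent $3/2$ persists at high accuracy. For normalized data, $K^{3/2+\beta}$ steps make the loss, and hence the $L^2$ error, smaller than any power of $1/K$.

These effects are absent in one dimension, where the boundary consists of two points and carries no oscillations.

**Other elliptic problems.** Let $\mathcal D$ have order $m$, with boundary operators $\mathcal B_j$ of orders $m_1<\dots<m_{m/2}<m$ and smooth real coefficients. Assume the problem is regular elliptic in the sense of Lions & Magenes (1972, Ch. 2) and uniquely solvable for all smooth data. Models now take values in $H^m_{\rm loc}$. Each boundary condition has its own $L^2$ penalty, weight $\lambda_j$ and component of $X_K$. We prove the following in **SM** B.3.

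**Theorem 3.2.** *The minimum of $N$ over all translation-invariant kernels and all weights is of order $K^{m-m_1-1/2}$. This order is attained by rescaled Fourier features.*

For example, the optimum is $K^{1/2}$ for a well-posed Robin problem and $K^{7/2}$ for the clamped plate.

**Hard boundary conditions.** We return to the Poisson equation and take $g=0$. The penalty can be removed by using $b\cdot T\theta$, where the *multiplier* $b\in C^2(\overline\Omega)$ is real, not identically zero, and vanishes on $\Gamma$. Now $J\theta=-\Delta(b\,T\theta)$, and $X_K$ has only its interior component. Lemma 2.1 is unchanged.

We call a model *stationary* if its kernel is $\int e^{i\xi\cdot(x-x')}d\rho(\xi)$ for a symmetric measure $\rho\ge0$. Precisely, we require
$$\|T^*\ell\|^2=\int|\ell(e^{i\xi\cdot x})|^2\,d\rho(\xi)$$
for all continuous functionals $\ell$ on $H^2_{\rm loc}$. This includes deterministic or random Fourier features in equally weighted sine–cosine pairs.

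Fix a smooth distance-like function $\omega$ that is positive in $\Omega$, with $\omega=0$ and $\nabla\omega\ne0$ on $\Gamma$. The next theorem is proved in **SM** B.4. Its constants do not depend on $b$ or $\delta$.

**Theorem 3.3.**

1. *Every stationary model and every multiplier satisfy*
$$N\ge cK^{6/5}\qquad\text{and}\qquad N\ge cK^2\,\|b\|^2/\|\nabla b\|_\infty^2.$$
2. *For $b=\tanh(\omega/\delta)$ with $1/K\le\delta\le1$, the minimum of $N$ over stationary models is of order*
$$\delta^{-3}+\delta^2K^2.$$
*This order is attained by $\mathbb P_k^{-2}=\langle k\rangle^4+\delta^{-3}\langle k\rangle^2$ for $|k|\le R$, with $\mathbb P_k=0$ otherwise.*

A multiplier that does not change with $K$ therefore costs at least $cK^2$ steps, more than the best soft penalty. A boundary layer one wavelength wide, $\delta=1/K$, costs $K^3$. The width $\delta=K^{-2/5}$ gives $K^{6/5}$, which no multiplier of any shape can improve.

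## 4 Discussion.

**Summary.** With the usual $L^2$ boundary penalty, a good preconditioner must depend on the position of the boundary. For the Poisson equation and stationary models, the sharp training times in every dimension $d\ge2$ are as follows.

| Boundary condition | Scaling of the features | Order of $N$ |
|---|---|---|
| Soft, best $\lambda$ | unscaled up to frequency $K$ | $K^4$ |
| Soft, best $\lambda$ | inverse symbol | $K^3$ |
| Hard, fixed multiplier $\tanh\omega$ | optimal | $K^2$ |
| Soft, best $\lambda$ | optimal | $K^{3/2}$ |
| Hard, best multiplier | optimal | $K^{6/5}$ |

**Related Work.** The framework, the Green's function principle and the comparison of soft and hard conditions through conditioning come from De Ryck et al. (2024). Wang et al. (2022) identified the imbalance between interior and boundary convergence rates. Rathore et al. (2024) derive ill-conditioning from spectral assumptions on the composed operator. Jin & Wu (2026) bound the extreme eigenvalues for two-layer networks with power activations. These bounds concern a given kernel, whereas Theorem 2.2 constrains every kernel.

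Molina et al. (2026) select Fourier features from the symbol of the PDE, using an evolution equation that omits boundary terms. Xie et al. (2025) derive the kernel of hard-constrained models and compare multipliers numerically. Multipliers of $\tanh$ type are used, for instance, by Moseley et al. (2021). We know of no earlier two-domain inequality, or earlier determination of the optimal exponents above.

The mismatch between an $L^2$ boundary norm and the trace space $H^{3/2}(\Gamma)$ is classical in least-squares methods (Aziz et al., 1985). Preconditioning the *residual* removes our obstruction: with an $H^{3/2}(\Gamma)$ penalty and $\mathbb P_k=\langle k\rangle^{-2}$, elliptic regularity and Lemma 2.1 give $N=O(1)$. Agress & Guidotti (2018) report bounded condition numbers for a Fourier method with preconditioned residuals. Sobolev boundary losses are studied by Kim & Song (2025) and Hofmann & Hecht (2026). Our upper bounds use stable extensions, as in the fictitious space method (Nepomnyaschikh, 1991).

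**Limitations and Future Work.** We treat linearized dynamics, exact integrals and smooth boundaries. The results are worst-case over $X_K$ and asymptotic in $K$, and we have not estimated the constants numerically. We do not claim that the dependence on $\delta$ in (2.2) is sharp. Methods such as Gauss–Newton compute a new preconditioner on each domain and are not limited by Corollary 2.3. Whether feature learning can locate the boundary quickly enough to beat $K^{3/2}$ remains open.

---

# Supplementary material

## A Details for Section 2

### A.1 Standard estimates

We use the trace theorem $H^t\to H^{t-1/2}(\Gamma)$ for $t>1/2$, and its multiplicative form $\|w\|^2_{L^2(\Gamma)}\le C\|w\|\,\|w\|_{H^1}$.

For smooth $u$ and $t\ge0$, we have (Lions & Magenes, 1972, Ch. 2)
$$\|u\|_{H^t(\Omega)}\le C_t\big(\|\Delta u\|_{H^{(t-2)_+}(\Omega)}+\|u\|_{H^{t-1/2}(\Gamma)}\big).\tag{A.1}$$
Elements of $X_K$ satisfy $\|\cdot\|_{H^t}\le C_tK^t\|\cdot\|$. We extend functions by Stein's (1970) operator, which is bounded on every $H^t$, $t\ge0$, followed by a cutoff near $\overline\Omega$. The solution with data $(f,g)\in X_K$ thus has an extension $v$ with
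$$\|v\|_{H^t}\le C_t\big(K^{(t-2)_+}\|f\|+K^{(t-1/2)_+}\|g\|\big),\qquad t\ge0.\tag{A.2}$$

The Poisson kernel satisfies $P(x,x')\asymp\operatorname{dist}(x,\Gamma)|x-x'|^{-d}$ (Krantz, 2005). Its tangential gradient satisfies $|\nabla_{x'}P|\le C|x-x'|^{-d}$, by the bounds on derivatives of the Green's function (Krasovskiĭ, 1967). Hence
$$|\nabla_{x'}P(x,x')|\le C\,P(x,x')/\operatorname{dist}(x,\Gamma).\tag{A.3}$$

Finally, expanding in eigenfunctions shows that $z\in H_0^1(\Omega)\times H^1(\Gamma)$ is resolved whenever $\|\nabla z\|\le\tau K\|z\|$.

### A.2 Proof of Lemma 2.1

Let $G=JJ^*/\Lambda$, so that $0\le G\le I$ and $\theta_n=\Lambda^{-1}J^*\sum_{i<n}(I-G)^ir$. The spectral theorem gives
$$\Lambda\|\theta_n\|^2\le\sup_{0<t\le1}\frac{(1-(1-t)^n)^2}{t}\,\|r\|^2\le n\|r\|^2.$$
For statement 1, assume $N<\infty$ and $\|z\|=1$, and let $r$ be the projection of $z$ onto $X_K$. Then $\|J\theta_N-z\|\le\varepsilon+\tau=1-\tau$. Therefore
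$$\tau\le\langle J\theta_N,z\rangle\le(N/\Lambda)^{1/2}\|J^*z\|.$$

For statement 2, split $r=(r-J\theta)+J\theta$. Since $t(1-t)^{2n}\le1/(2n)$ on $[0,1]$,
$$\|(I-G)^nr\|\le\big(\varepsilon/2+\sqrt{\kappa/(2n)}\big)\|r\|.\qquad\square$$

### A.3 Proof of Theorem 2.2

Let $x_0\in\Gamma_1$ be the centre of the ball, and write $B_t=B(x_0,t)$. Near $x_0$, the surface $\Gamma_1$ is a graph over its tangent plane, with coordinates $y\in\mathbb R^{d-1}$.

Since $\delta\le\operatorname{diam}\Omega_2$, we can shrink $\delta$ by a factor depending only on the shapes so that $B_{8\delta}\subset\Omega_2$ and the graph over $|y|\le\delta$ lies in $B_{2\delta}$. We may assume $N_1,N_2<\infty$. Because $N_i\ge1$, we may also assume that $\delta K$ is large.

*Step 1: two functions on $\Gamma_1$.* Fix a nonzero $\chi_0\ge0$ in $C_c^\infty(\{|y|<1\})$ and set
$$\chi=\chi_0(y/\delta),\qquad\psi=\chi\cos(\alpha Ky_1).$$
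When $\alpha\delta K$ is large, $\|\psi\|^2\asymp\|\chi\|^2\asymp\delta^{d-1}$ and $\|\nabla\psi\|\le C(\alpha K+\delta^{-1})\|\psi\|$. We fix $\alpha>0$ small, so that $(0,\psi)$ is resolved on $\Omega_1$ for large $\delta K$.

For $\eta\in\{\chi,\psi\}$, let $\ell_\eta(u)=\int_{\Gamma_1}\eta u$. We claim that
$$|\ell_\psi(u)|\le C(\delta K)^{-3/2}\Big(\delta^{-1}\|u\|_{L^1(B_{4\delta})}+\delta^{d/2+1}\|\Delta u\|_{L^2(B_{4\delta})}\Big).\tag{A.4}$$
Rescale to $\delta=1$; the rescaled graphs are uniformly smooth. The Fourier transform of $\chi_0\cos(\alpha\delta Ky_1)$ consists of two shifted copies of a Schwartz function. Its $H^{-3/2}$ norm is therefore at most $C(\delta K)^{-3/2}$. The claim follows from the trace theorem and the interior estimate $\|u\|_{H^2(B_3)}\le C(\|u\|_{L^1(B_4)}+\|\Delta u\|_{L^2(B_4)})$.

*Step 2: the same functionals on $\Omega_2$.* Let $w_\eta\in H_0^1(\Omega_2)$ solve $-\Delta w_\eta=\ell_\eta$. Let $p_\eta(x')=\int_{\Gamma_1}\eta\,P(\cdot,x')$, where $P$ is the Poisson kernel of $\Omega_2$. Green's representation gives
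$$\ell_\eta(u)=\int_{\Omega_2}w_\eta(-\Delta u)+\int_{\Gamma_2}p_\eta u,\qquad u\in H^2(\Omega_2).\tag{A.5}$$
Take for $u$ a cutoff equal to $1$ on $B_{2\delta}$ and supported in $B_{4\delta}$. This gives $c\delta^{d-1}\le C\delta^{d/2-2}\|w_\chi\|$, so
$$\|w_\chi\|\ge c\,\delta^{d/2+1}.\tag{A.6}$$

Now let $u$ solve the problem on $\Omega_2$ with smooth data $(f,g)$, and let $\bar u$ solve it with data $(|f|,|g|)$. Then $|u|\le\bar u$, and $\bar u$ is superharmonic. For $x\in B_{2\delta}$, the mean value inequality on $B(x,6\delta)$ gives $\|u\|_{L^1(B_{4\delta})}\le C\delta^d\bar u(x)$. Integrating against $\chi$ yields
$$\delta^{-1}\|u\|_{L^1(B_{4\delta})}\le C\ell_\chi(\bar u)\le C\big(\|w_\chi\|\|f\|+\|p_\chi\|\|g\|\big).$$
Insert this and (A.6) into (A.4). Taking first $g=0$ and then $f=0$ in (A.5), we obtain
$$\|w_\psi\|\le C(\delta K)^{-3/2}\|w_\chi\|,\qquad\|p_\psi\|\le C(\delta K)^{-3/2}\|p_\chi\|.\tag{A.7}$$

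*Step 3: a resolved residual on $\Omega_2$.* Put $z_\eta=(w_\eta,\lambda_2^{-1/2}p_\eta)$. The scaled trace inequality and (A.6) give
$$\|\nabla w_\chi\|^2=\ell_\chi(w_\chi)\le C\delta^{d/2}\big(\delta^{-1}\|w_\chi\|+\|\nabla w_\chi\|\big)\le C\delta^{-1}\|w_\chi\|\big(\delta^{-1}\|w_\chi\|+\|\nabla w_\chi\|\big).$$
Hence $\|\nabla w_\chi\|\le C\|w_\chi\|/\delta$. By (A.3) and $\chi\ge0$, also $|\nabla p_\chi|\le Cp_\chi/\delta$. So $z_\chi$ is resolved for large $\delta K$, whatever the value of $\lambda_2$.

*Step 4: comparison.* By (2.1) and (A.5),
$$T^*\ell_\eta=\lambda_1^{-1/2}J_1^*(0,\eta)=J_2^*z_\eta.$$
Let $E_\eta=\|T^*\ell_\eta\|^2$. Lemma 2.1, the identity $\|J_i\|^2=\Lambda_i$ and (A.7) yield
$$\lambda_1E_\chi\le\Lambda_1\|\chi\|^2,\qquad\lambda_1E_\psi\ge\frac{\tau^2\Lambda_1\|\psi\|^2}{N_1},$$
$$E_\chi\ge\frac{\tau^2\Lambda_2\|z_\chi\|^2}{N_2},\qquad E_\psi\le C(\delta K)^{-3}\Lambda_2\|z_\chi\|^2.$$
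Thus $c(\delta K)^3/N_2\le E_\chi/E_\psi\le CN_1$, which proves (2.2).

*Sharpness.* Take $\lambda_1=K^{3-a}$ and $\lambda_2=K^a$. Let $T$ be the inclusion of $H^2(\mathbb R^d)$, equipped with the squared norm
$$\|v\|_{H^2}^2+\lambda_1\|v\|_{L^2(\Gamma_1)}^2+\lambda_2\|v\|_{L^2(\Gamma_2)}^2.$$
Then $\Lambda_1,\Lambda_2\le C$. For data in $X_K$ on $\Omega_1$, take $v$ from (A.2). The trace theorem with $t=2-a/2>1/2$ gives
$$\|v\|^2_{L^2(\Gamma_2)}\le C(\|f\|^2+K^{3-a}\|g\|^2).$$
The squared parameter norm of $v$ is therefore at most $C(K^a\|f\|^2+K^3\|g\|^2)=CK^a\|r\|^2$. Lemma 2.1 gives $N_1\le CK^a$. The bound on $N_2$ is symmetric. $\square$

### A.4 Proof of Corollary 2.3

Call the group $\Phi_t$. Its generator is transversal to $\Gamma$ at some point $x_0$, since otherwise the group would preserve $\Omega$. After reversing time if necessary, $B(\Phi_tx_0,ct)\subset\Omega$ for $0<t\le t_0$.

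Any two of the domains $\Phi_{it_0/q}\Omega$, $1\le i\le q$, thus satisfy the hypothesis of Theorem 2.2 with $\delta=ct_0/q$. For every realization of the kernel, at most one of them has $\min_\lambda N<c'(K/q)^{3/2}$. These $q$ disjoint events have the same probability as the corresponding event for $\Omega$. That probability is therefore at most $1/q$. $\square$

## B Details for Section 3

Throughout this section, $\zeta\in C_c^\infty(\Omega)$ is a fixed nonzero function. It is resolved for large $K$.

### B.1 Proof of Theorem 3.1, statements 1 and 2

By the Riemann–Lebesgue lemma, $\|\phi_k\|_{L^2(\Omega)}\ge c$ for all $k$. Choose a unit vector $e\perp k$, which is possible because $d\ge2$. The field $\phi_k^2\,(x\cdot e)\,e$ has divergence $\phi_k^2$, so also $\|\phi_k\|_{L^2(\Gamma)}\ge c$. Hence
$$\Lambda\ge\mathbb A_{kk}\ge c\,\mathbb P_k^2(|k|^4+\lambda).\tag{B.1}$$

Construct $\psi$ on $\Gamma$ as in Step 1 of A.3, with $\delta$ fixed. Then $\|\psi\|\asymp1$, and (A.4) gives $\sum_k\langle k\rangle^{-4}\ell_\psi(\phi_k)^2\le CK^{-3}$. We apply Lemma 2.1 to the two resolved residuals in
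$$\|J^*(\zeta,0)\|^2=\sum_k\mathbb P_k^2\langle\Delta\zeta,\phi_k\rangle^2,\qquad\|J^*(0,\psi)\|^2=\lambda\sum_k\mathbb P_k^2\,\ell_\psi(\phi_k)^2.\tag{B.2}$$
By (B.1), these are at most $C\Lambda/\lambda$ and $C\Lambda(1+\lambda)K^{-3}$ respectively. This proves statement 1.

For the scaling in statement 2, the quantities in (B.2) are at most $CK^{2s-4}$ and $C\lambda K^{-3}$. Taking $|k|\asymp K$ and $k=0$ in (B.1) gives $\Lambda\ge c$ and $\Lambda\ge c\lambda K^{2s-4}$. Hence $N\ge cK^{4-2s}$ and $N\ge cK^{2s-1}$.

For the upper bound, put $t=\max\{s,5/4\}$ and $\lambda=K^{4-2t}$. Since $s\le t\le2$, we have $\lambda\langle k\rangle^{2t}\le\mathbb P_k^{-2}$ for $|k|\le R$. The trace theorem then gives $\Lambda\le C$.

Given $r\in X_K$, let $T\theta$ be the Fourier truncation to $|k|\le R$ of the function $v$ in (A.2). Then
$$\|\theta\|^2\le C\big(\|v\|_{H^2}^2+K^{4-2s}\|v\|_{H^s}^2\big)\le C\big(K^{4-2s}+K^3/\lambda\big)\|r\|^2\le CK^{\max\{4-2s,2s-1\}}\|r\|^2.$$
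The truncation error satisfies
$$\|J\theta-r\|\le C\sqrt\lambda\,R^{-j}\|v\|_{H^{2+j}}\le C_jK^{3-\beta j}\|r\|.$$
Choose $j>3/\beta$ and apply Lemma 2.1. $\square$

### B.2 Proof of Theorem 3.1, statement 3

Identify the parameter space with $H^2(\mathbb T^d)$ under the inner product
$$\mathfrak a(v,\varphi)=\int_{\mathbb T^d}\Delta v\,\Delta\varphi+(\lambda+1)\nabla v\cdot\nabla\varphi+\lambda v\varphi.$$
The trace theorem gives $\Lambda\le C$. For smooth residuals, set $|r|_j=\max_{0\le i\le j}K^{-i}\|r\|_{H^i(\Omega)\times H^i(\Gamma)}$.

**Claim.** *Every smooth $r$ equals $JJ^*z$ for a smooth $z$ with $|z|_j\le C_j\lambda|r|_{j+4}$ for all $j\ge0$.*

Applying the claim $j$ times to $r\in X_K$ gives $r=(JJ^*)^jz$ with $\|z\|\le C_j\lambda^j\|r\|$. Since $t^j(1-t/\Lambda)^n\le(j\Lambda/n)^j$ on $[0,\Lambda]$, statement 3 follows.

To prove the claim, normalize $|r|_{j+4}=1$. Let $u$ be the solution with data $r=(f,\sqrt\lambda g)$, and let $\tilde u$ be its extension. By (A.1) and $\lambda=K^{3/2}$,
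$$\|\tilde u\|_{H^1}\le C,\qquad\|\tilde u\|_{H^{2+i}}\le CK^i\sqrt\lambda\quad(0\le i\le j+2).$$

Let $\Omega'=\mathbb T^d\setminus\overline\Omega$, and let $v$ minimize $\mathfrak a(v,v)$ over $\tilde u+H_0^2(\Omega')$. Then $Jv=r$. Comparison with $\tilde u$ gives $\|v\|_{H^1}\le C$ and $\|v\|_{H^2}\le C\sqrt\lambda$. In $\Omega'$, the minimizer satisfies
$$\Delta^2v=(\lambda+1)\Delta v-\lambda v.$$

The clamped plate estimate $\|w\|_{H^{2+i}}\le C\|\Delta^2w\|_{H^{i-2}}$ for $w\in H^2_0(\Omega')$, applied to $v-\tilde u$, gives
$$\|v\|_{H^{2+i}(\Omega')}\le C\big(\|\tilde u\|_{H^{2+i}}+\lambda\|v\|_{H^i(\Omega')}\big),\qquad i\ge1.$$
Since $\sqrt\lambda\le K$, induction shows that $W=\Delta v|_{\Omega'}$ satisfies
$$\|W\|_{H^i(\Omega')}\le CK^i\sqrt\lambda,\qquad 0\le i\le j+2.$$

Let $Y$ solve $-\Delta Y=(\lambda+1)f+\lambda u$ in $\Omega$, with $Y=W$ on $\Gamma$. The right-hand side has $H^i$ norm at most $C\lambda K^i$ for $0\le i\le j$. From (A.1) and the trace inequalities,
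$$\|Y\|\le C\big(\lambda+\sqrt{K\lambda}\big)\le C\lambda,\qquad\|Y\|_{H^i}\le CK^i\sqrt\lambda\quad(1\le i\le j+2).$$

Let $\nu$ be the outer normal of $\Omega$. Green's identity on $\Omega'$ and on $\Omega$ gives
$$\mathfrak a(v,\varphi)=\int_\Omega(f+Y)(-\Delta\varphi)+\int_\Gamma(\partial_\nu W-\partial_\nu Y)\varphi.$$
Here the terms containing $\partial_\nu\varphi$ cancel because $Y=W$ on $\Gamma$. Thus $v=J^*z$ with
$$z=\big(f+Y,\ \lambda^{-1/2}(\partial_\nu W-\partial_\nu Y)\big).$$
For $i\le j$, the first component has $H^i$ norm at most $C\lambda K^i$. By the multiplicative trace inequality, the second has $H^i(\Gamma)$ norm at most $CK^{i+3/2}=C\lambda K^i$. The construction of $z$ is linear in $r$ and does not depend on $j$, so the claim follows. $\square$

### B.3 Proof of Theorem 3.2

Let $\gamma=m-m_1-1/2$. In place of (A.1), we use (Lions & Magenes, 1972, Ch. 2)
$$\|u\|_{H^t(\Omega)}\le C\Big(\|\mathcal Du\|+\sum_j\|\mathcal B_ju\|_{H^{t-m_j-1/2}(\Gamma)}\Big),\qquad0\le t\le m.\tag{B.3}$$

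*Lower bound.* Translate the whole problem from $\Omega_1=\Omega$ to a domain $\Omega_2$ that contains the closure of a coordinate patch $\Sigma\subset\Gamma_1$. With the same weights, $N_1=N_2=N$.

For $\eta\in C_c^\infty(\Sigma)$, put $\ell_\eta(u)=\int_\Sigma\eta\,\mathcal B_1u$. Let $g_0$ and $g_1,\dots,g_{m/2}$ be the interior and boundary data of $u$ for the translated problem. The trace theorem, interior regularity and (B.3) with $t=0$ give
$$|\ell_\eta(u)|\le C\|\eta\|_{H^{-\gamma}}\sum_{j\ge0}\|g_j\|.$$
By the Riesz theorem, $\ell_\eta(u)=\sum_{j\ge0}\langle p_j[\eta],g_j\rangle$ for linear maps $p_j$ with $\|p_j[\eta]\|\le C\|\eta\|_{H^{-\gamma}}$.

A real vector space is not a finite union of proper subspaces. So we can fix $\chi\ne0$ with $p_j[\chi]\ne0$ for every $j$ for which $p_j$ is not the zero map. For $\psi=\chi\cos(\alpha Ky_1)$, we then have
$$\|p_j[\psi]\|\le CK^{-\gamma}\|p_j[\chi]\|\qquad\text{for all }j.$$

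Set $z_\eta=(\lambda_j^{-1/2}p_j[\eta])_{j\ge0}$, with $\lambda_0=1$. The functions $p_j[\chi]$ are fixed and the eigenfunctions are complete. Hence $z_\chi$ is resolved for large $K$, uniformly in the weights. For small $\alpha$, the function $\psi$, placed in the component belonging to $\mathcal B_1$, is resolved on $\Omega_1$. The four inequalities in Step 4 of A.3 now hold with $K^{-2\gamma}$ in place of $(\delta K)^{-3}$. They give $N^2\ge cK^{2\gamma}$.

*Upper bound.* Put
$$s=m-\gamma/2,\quad t_j=\min\{m,\ m_j+\tfrac12+\tfrac\gamma2\},\quad\lambda_j=K^{2(m-t_j)},\quad\mathbb P_k^{-2}=\langle k\rangle^{2m}+K^\gamma\langle k\rangle^{2s}.$$
Then $s\le t_j\le m$, so $\lambda_j\langle k\rangle^{2t_j}\le\mathbb P_k^{-2}$. Also $t_j>m_j+1/2$, so the trace theorem gives $\Lambda\le C$.

By (B.3) with $t=m$ and $t=s$, the extended solution with data in $X_K$ has
$$\|\theta\|^2\le C\Big(K^\gamma\|f\|^2+\sum_j\big(K^\gamma+K^{2m-2m_j-1}\big)\|g_j\|^2\Big)\le CK^\gamma\|r\|^2.$$
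Lemma 2.1 completes the proof. $\square$

### B.4 Proof of Theorem 3.3

For the lower bounds, scale $\rho$ so that $\Lambda=1$, and write $e_\xi=e^{i\xi\cdot x}$. Then
$$\|J^*z\|^2=\int\Big|\int_\Omega z\,\Delta(be_\xi)\Big|^2d\rho(\xi)\le\|z\|^2.\tag{B.4}$$
Since $\rho$ is symmetric, this also holds for complex $z$. For $z\in C_c^\infty(\Omega)$, the inner integral equals $\hat\mu(\xi):=\int\mu e_\xi$, where $\mu=b\,\Delta z$.

We also use the Plancherel–Pólya inequality. If $\mu$ is supported in a ball of radius $h$ and the cubes $Q$ of side $a/h$ tile $\mathbb R^d$, then
$$\sum_Q\sup_Q|\hat\mu|^2\le C_a\,h^d\|\mu\|^2.\tag{B.5}$$
After translating and scaling to the unit ball, this follows from the Sobolev embedding on each cube and Plancherel's theorem.

*Step 1: the cost of a steep multiplier.* Fix $\xi_0$ and let $w=be_{\xi_0}\in H^2\cap H^1_0$. The real part of $e_{-\xi_0}\Delta w$ is $\Delta b-|\xi_0|^2b$. Since $\langle\Delta b,b\rangle\le0$, we get $\|\Delta w\|\ge\|\Delta b\|$.

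For $|\xi-\xi_0|\le c_0$, with $c_0$ small,
$$\|\Delta(be_\xi)-\Delta w\|\le C|\xi-\xi_0|\,\|w\|_{H^2}\le\tfrac12\|\Delta w\|.$$
Taking $z=\overline{\Delta w}$ in (B.4) therefore gives $\rho(B(\xi_0,c_0))\le4/\|\Delta b\|^2$ for every $\xi_0$. By (B.5), $\|J^*\zeta\|^2\le C\|b\|^2/\|\Delta b\|^2$. Lemma 2.1 and elliptic regularity yield
$$\|b\|_{H^2}^2\le CN\|b\|^2.\tag{B.6}$$

*Step 2: a bound on $\rho$ at every scale.* Let $M(h)=\max_x\int_{B(x,h)\cap\Omega}b^2$. We claim that there is $A=A(d)\ge1$ such that, for every $h>0$,
$$\rho\big(B(\xi_0,\tfrac1{2h})\big)\le\frac{C}{|\xi_0|^4M(h)}\qquad\text{whenever }|\xi_0|\ge A/h.\tag{B.7}$$

Translate so that the maximizing ball is centred at $0$. Let $0\le\varphi\le1$ be a standard cutoff, equal to $1$ on $B(0,h)$ and supported in $B(0,2h)$. Take $z=\varphi be_{-\xi_0}$. By covering, $\|z\|^2\le M(2h)\le CM(h)$.

For $|\xi-\xi_0|\le1/(2h)$, the function $\varphi_\xi=\varphi e_{\xi-\xi_0}$ has real part at least $\varphi/2$. Both $b^2$ and its gradient vanish on $\Gamma$, so integration by parts gives
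$$\int_\Omega z\,\Delta(be_\xi)=-\int_\Omega\varphi_\xi\big(|\nabla b|^2+|\xi|^2b^2\big)+\int_\Omega b^2\big(\tfrac12\Delta\varphi_\xi-i\xi\cdot\nabla\varphi_\xi\big).$$
The modulus of this expression is at least
$$\big(\tfrac12|\xi|^2-Ch^{-2}-C|\xi|/h\big)M(h)\ge c|\xi_0|^2M(h)$$
when $A$ is large. Inserting this into (B.4) proves (B.7).

Now cover each annulus $2^{-i}A/h\le|\xi|\le2^{1-i}A/h$, $i\ge1$, by boundedly many balls to which (B.7) applies at scale $2^ih$. Since $M(2^ih)\ge M(h)$, summation gives
$$\int_{|\xi|\le A/h}(h|\xi|)^6\,d\rho\le Ch^4/M(h).\tag{B.8}$$

*Step 3: the cost of a small multiplier.* Let $h=C_1/K$ and let $B=B(x_1,h)\subset\Omega$. Fix a finite-dimensional subspace $Z\subset C_c^\infty(B(0,1))$ whose dimension exceeds that of the polynomials of degree at most two.

There is then $z_0\in Z$ with $\|z_0\|=1$ such that, for $z=h^{-d/2}z_0((x-x_1)/h)$, the function $\mu=b\,\Delta z$ is orthogonal to all those polynomials. For $C_1$ large, depending only on $Z$ and $\varepsilon$, this $z$ is resolved. Moreover,
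$$\|\mu\|^2\le Ch^{-4-d}\int_Bb^2,\qquad|\hat\mu(\xi)|^2\le C(h|\xi|)^6h^d\|\mu\|^2,$$
where the second bound follows from Taylor's formula.

Use (B.8) on $|\xi|\le A/h$, and (B.7) with (B.5) elsewhere. This gives $\|J^*z\|^2\le Ch^{d+4}\|\mu\|^2/M(h)$. By Lemma 2.1,
$$\int_Bb^2\ge c\,M(h)/N\qquad\text{for every ball }B\subset\Omega\text{ of radius }h.\tag{B.9}$$

Covering $\Omega$ by balls gives $M(h)\ge ch^d\|b\|^2$. On a ball touching $\Gamma$, we have $|b|\le2h\|\nabla b\|_\infty$. The second inequality of statement 1 follows.

*Step 4: combining the two costs.* Let $\delta=K^{-2/5}$ and $S_t=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<t\}$. For large $K$, we have $2h\le\delta$. If $F\in C^2[0,\delta]$ and $F(0)=0$, the scaled Sobolev inequality gives
$$\int_0^{2h}F^2\le Ch^3\sup|F'|^2\le Ch^3\Big(\delta^{-3}\int_0^\delta F^2+\delta\int_0^\delta|F''|^2\Big).$$

Apply this to $b$ along the normals to $\Gamma$ and integrate over $\Gamma$. The strip $S_\delta$ is covered by $C\delta h^{-d}$ balls of radius $h$. Also, (B.6) gives $\|b\|_{H^2}^2\le CNh^{-d}M(h)$. Hence
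$$\int_{S_{2h}}b^2\le Ch^{3-d}\big(\delta^{-2}+\delta N\big)M(h).$$

On the other hand, $S_{2h}$ contains $ch^{1-d}$ disjoint balls of radius $h$. By (B.9), the same integral is at least $ch^{1-d}M(h)/N$. Therefore
$$1\le CK^{-2}N(\delta^{-2}+\delta N)=C\big(NK^{-6/5}+(NK^{-6/5})^2\big).$$
This gives $N\ge cK^{6/5}$ and completes statement 1.

*Step 5: statement 2.* Let $b=\tanh(\omega/\delta)$, now with any $\delta\in[1/K,1]$. Differentiation gives $\|b\|\asymp1$, $\|b\|_{H^2}^2\asymp\delta^{-3}$, and
$$|\nabla^ib|\le C\delta^{-i}e^{-c\operatorname{dist}(x,\Gamma)/\delta},\qquad i=1,2.$$
The lower bound $N\ge c(\delta^{-3}+\delta^2K^2)$ follows from (B.6) and statement 1.

For the upper bound, use the stated $\mathbb P_k$, so that $v=T\theta$ satisfies $\|\theta\|^2\asymp\|v\|_{H^2}^2+\delta^{-3}\|v\|_{H^1}^2$. The multiplicative trace inequality on surfaces parallel to $\Gamma$ gives
$$\int_\Omega e^{-c\operatorname{dist}(x,\Gamma)/\delta}w^2\le C\delta\|w\|\,\|w\|_{H^1}.$$
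It follows that
$$\|\Delta(bv)\|^2\le C\big(\|v\|_{H^2}^2+\delta^{-1}\|v\|_{H^1}\|v\|_{H^2}+\delta^{-3}\|v\|_{H^1}^2\big)\le C\|\theta\|^2.$$
Thus $\Lambda\le C$.

Let $u$ solve the problem with $f\in X_K$ and $g=0$. Then
$$v:=\frac ub=u+\delta\,\Psi(\omega/\delta)\,\frac u\omega,\qquad\Psi(t)=\frac{2t}{e^{2t}-1},$$
and $\Psi$ and all its derivatives are bounded on $[0,\infty)$. In normal coordinates, $u(t,y)/t=\int_0^1(\partial_tu)(st,y)\,ds$. This gives Hardy's inequality $\|u/\omega\|_{H^i}\le C\|u\|_{H^{i+1}}$. Together with (A.2) and the Leibniz rule, it yields
$$\|v\|_{H^1}\le C\|f\|,\qquad\|v\|_{H^2}\le C(\delta K+\delta^{-1})\|f\|,\qquad\|v\|_{H^j}\le C_jK^j\|f\|.$$

Extend $v$ to $\mathbb T^d$ and let $T\theta$ be its Fourier truncation to $|k|\le R$. Then
$$\|\theta\|^2\le C(\delta^2K^2+\delta^{-3})\|f\|^2,\qquad\|J\theta-f\|\le C\delta^{-2}R^{-j}\|v\|_{H^{2+j}}\le C_jK^{4-\beta j}\|f\|.$$
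Choose $j>4/\beta$ and apply Lemma 2.1. $\square$
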